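# The Structured Radius of Random Convex and Strongly Regular Systems

Claude

*Autonomous unpublished manuscript*

Key words: metric regularity, strong regularity, distance to infeasibility, structured perturbations, smoothed analysis, variational inequalities.

AMS 2020 Subject Classification: Primary: 49J53. Secondary: 90C31, 65F35, 60D05.

**Abstract**

The radius theorem of Dontchev, Lewis and Rockafellar ties the conditioning of a generalized equation to its distance to irregularity. We estimate how often such a distance is small. Let the data depend on $N$ independent random parameters with densities at most $\phi$, each entering through a mapping of rank one, as the entries of a sparse matrix do. For every convex constraint system, the probability that it is feasible but can be made infeasible by changing each parameter by at most $\varepsilon$ is at most $(1+2\phi\varepsilon)^N-1$. The same bound holds with feasibility and infeasibility exchanged, and for metric regularity, at a given point, of a mapping with closed convex graph. For strong metric regularity at a given point, the bound $2N\phi\varepsilon$ holds for every set-valued mapping between Banach spaces. These bounds are sharp to first order as $N\phi\varepsilon\to0$, and they fail for a single parameter of rank two.

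## 1 Introduction

Throughout, $X$ and $Y$ are real Banach spaces and $F:X\rightrightarrows Y$ is a set-valued mapping, with graph $\operatorname{gph}F$ and range $\operatorname{rge}F$. Three properties of the generalized equation $F(x)\ni\bar y$ will concern us. The equation is *feasible* if $\bar y\in\operatorname{rge}F$. Given a solution $\bar x$, the mapping $F$ is *metrically regular* at $\bar x$ for $\bar y$ if, for some finite $\kappa$,

$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{1.1}$$

The infimum of such $\kappa$ is the modulus $\operatorname{reg}F(\bar x\,|\,\bar y)$, which serves as a condition number. Finally, $F$ is *strongly metrically regular* at $\bar x$ for $\bar y$ if there are neighborhoods $O$ of $\bar x$ and $W$ of $\bar y$ such that $y\mapsto F^{-1}(y)\cap O$ is single-valued and Lipschitz continuous on $W$. This implies metric regularity.

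Dontchev, Lewis and Rockafellar proved the following extension of the Eckart-Young theorem. For later developments see [8] and [11].

**Theorem 1.1** (radius theorem [6, Theorem 1.5]). *If $X$ and $Y$ are finite-dimensional and $\operatorname{gph}F$ is locally closed at its point $(\bar x,\bar y)$, then*

$$\inf_{G\in L(X,Y)}\big\{\|G\|\ \big|\ F+G\text{ is not metrically regular at }\bar x\text{ for }\bar y+G(\bar x)\big\}=1/\operatorname{reg}F(\bar x\,|\,\bar y).$$

For matrices, much of the value of this identity comes from a second fact. The singular matrices are the zeros of the determinant, so few matrices lie near them and bad conditioning is rare [5]. A set-valued mapping has no determinant, and its irregular perturbations need not form an algebraic set. We ask whether the second fact survives nonetheless.

The question should be posed for perturbations that respect the structure of the data. Ordóñez and Freund [15] found that 71% of the NETLIB linear programs, before preprocessing, have distance zero to ill-posedness in Renegar's sense [17], in which every coefficient may change. Peña [16] and Lewis [13] studied distances in which only specified parts of the data move. Spielman and Teng [22] proposed random perturbations that preserve zeros, or that are relative to the size of each entry. To include such models, we fix $\ell_i\in X^*$ and $u_i\in Y$ and consider

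$$G_a(x)=\sum_{i=1}^N a_i\,\ell_i(x)\,u_i,\qquad a\in\mathbb R^N.\tag{1.2}$$

Any selection of entries of a matrix, with any weights, has this form. When only feasibility is at issue we allow the $\ell_i$ to be affine, so that the right side can be perturbed too.

**Definition 1.2** (structured radius). *Let $U_{\rm feas}$ be the set of $a$ for which $(F+G_a)(x)\ni\bar y$ is feasible, and let $U_{\rm inf}$ be its complement. For $(\bar x,\bar y)\in\operatorname{gph}F$, let $U_{\rm reg}$ and $U_{\rm str}$ be the sets of $a$ for which $F+G_a$ is metrically regular, respectively strongly metrically regular, at $\bar x$ for $\bar y+G_a(\bar x)$. For any of these sets $U$, the structured radius at $a\in U$ is*

$$\operatorname{rad}_U(a)=d(a,\mathbb R^N\setminus U).$$

Distances between parameter vectors are always taken in the maximum norm, and the distance to the empty set is $\infty$. In probabilistic statements we assume that

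$$a_1,\dots,a_N\text{ are independent, and }a_i\text{ has a density bounded by }\phi_i,\tag{1.3}$$

and we write

$$\Phi=\sum_{i=1}^N\phi_i,\qquad \omega(\varepsilon)=\prod_{i=1}^N(1+2\phi_i\varepsilon)-1\ \le\ e^{2\Phi\varepsilon}-1.$$

Diagonal matrices show what one could hope for at best.

**Example 1.3** (diagonal systems). *Let $X=Y=\mathbb R^N$ and $G_a=\operatorname{diag}(a)$, with $a_i$ uniform on $[-1/(2\phi_i),1/(2\phi_i)]$. For each of the four kinds of set $U$ there is a system with closed convex graph for which*

$$P\{a\in U,\ \operatorname{rad}_U(a)\le\varepsilon\}\ \ge\ 1-e^{-2\Phi\varepsilon}.$$

**Detail.** For $U_{\rm reg}$ and $U_{\rm str}$ take $F=0$ at the origin. For $U_{\rm feas}$ take $F=0$ and $\bar y=(1,\dots,1)$. For $U_{\rm inf}$ take $\bar y=0$, with $F(x)=\{0\}$ on the unit simplex and $F(x)=\emptyset$ elsewhere. In each case $U$ consists of the vectors with no zero component, and $\operatorname{rad}_U(a)=\min_i|a_i|$. The probability is $1-\prod_i\max\{0,1-2\phi_i\varepsilon\}$. □

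Our main result says that, to first order in $\Phi\varepsilon$, no convex system behaves worse than this one. For strong metric regularity, no mapping at all behaves worse.

**Theorem 1.4** (distribution of the structured radius). *Assume (1.2) and (1.3), and let $\varepsilon>0$.*

(a) *If $\operatorname{gph}F$ is convex, then for any $\bar y\in Y$, and for both $U=U_{\rm feas}$ and $U=U_{\rm inf}$,*

$$P\{a\in U,\ \operatorname{rad}_U(a)\le\varepsilon\}\le\omega(\varepsilon).\tag{1.4}$$

(b) *If $\operatorname{gph}F$ is closed and convex and contains $(\bar x,\bar y)$, then (1.4) holds for $U=U_{\rm reg}$.*

(c) *For an arbitrary mapping $F$ and any $(\bar x,\bar y)\in\operatorname{gph}F$, the set $U=U_{\rm str}$ satisfies*

$$P\{a\in U,\ \operatorname{rad}_U(a)\le\varepsilon\}\le2\Phi\varepsilon.\tag{1.5}$$

*All the sets involved are Lebesgue measurable.*

The bounds do not depend on $F$, on the dimensions of $X$ and $Y$, or on the directions $\ell_i$ and $u_i$. Part (a) needs no constraint qualification and no bound on the solutions. For $\phi_i=\phi$ it implies that, with probability at least $1-\delta$, knowing the parameters to accuracy $\delta/(5N\phi)$ determines whether the system is feasible. Examples 3.5 and 3.6 show that all three parts fail for a parameter of rank two, and that convexity cannot be dropped from (b).

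The theorem has two limitations. In (b) and (c) the reference solution is held fixed, as it is in Theorem 1.1. Also, a large structured radius need not give a small modulus when only some entries move. Random triangular matrices already have exponentially large condition numbers [24]. We therefore bound the modulus only when all entries are random, and we make no claim about running times.

The closest earlier results each restrict the system or the noise. Dunagan, Spielman and Teng [9] bound Renegar's condition number for linear programs when all entries receive Gaussian noise. Amelunxen and Bürgisser [1] treat arbitrary regular cones for full, centered Gaussian matrices. Cheung and Cucker [4] allow any sparsity pattern, with Gaussian noise, for componentwise condition numbers of square linear systems. We know of no earlier estimate that is uniform over all convex sets and all patterns, or over all set-valued mappings as in (c). In form, our bounds resemble the isolation lemma of [14] and its continuous version in [3], which concern random costs in binary optimization.

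The central argument is in Section 2. We minimize a convex function over a product of planar double sectors, sort the minimizers by their optimality conditions, and translate the resulting pieces of parameter space. This is modeled on the nearest-point proof of Steiner's formula. The sum that results resembles Leinster's formula [12] for $\ell_1$-convex sets, although our sets need not even be connected. A partition into translated optimality cones is also used by Friedlander [10] for Gaussian costs over 0/1 polytopes.

Section 3 describes the sections of $U_{\rm str}$ along coordinate lines and completes the proof of Theorem 1.4. Sections 4 and 5 give applications to constraint systems and variational inequalities.

## 2 Slopes of Convex Sets

We regard a point $z=(\xi,w)\in\mathbb R^N\times\mathbb R^N$ as a list of $N$ planar points $z_i=(\xi_i,w_i)$. The componentwise product of $a$ and $\xi$ is written $a\xi$. For $\Gamma\subset\mathbb R^N\times\mathbb R^N$, define the *slope set*

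$$S(\Gamma)=\{a\in\mathbb R^N\mid\Gamma\cap L(a)\ne\emptyset\},\qquad\text{where }L(a)=\{(\xi,w)\mid w=a\xi\}.$$

It is closed when $\Gamma$ is compact. It need not be convex when $\Gamma$ is: for $N=1$, the segment from $(-1,1)$ to $(1,1)$ has slope set $\{a\mid |a|\ge1\}$.

**Theorem 2.1** (boundary estimate for slope sets). *For any convex $\Gamma$, the set $S=S(\Gamma)$ is Lebesgue measurable, and under (1.3)*

$$P\{a\notin S,\ d(a,S)\le\varepsilon\}\le\omega(\varepsilon),\tag{2.1}$$

$$P\{a\in S,\ d(a,\mathbb R^N\setminus S)\le\varepsilon\}\le\omega(\varepsilon).\tag{2.2}$$

We begin with a smooth case.

**Lemma 2.2** (smooth level sets). *Let $\Gamma=\{z\mid h(z)\le c\}$, where $h:\mathbb R^N\times\mathbb R^N\to\mathbb R$ is continuously differentiable and strongly convex. Under (1.3),*

$$P\{d(a,S(\Gamma))<\varepsilon\}\le P\{a\in S(\Gamma)\}+\omega(\varepsilon).\tag{2.3}$$

**Proof.** Put $p_i=2\phi_i\varepsilon$. We may assume that every $p_i<1$, since otherwise $\omega(\varepsilon)\ge1$. We may also assume that the densities are positive. Indeed, each can be mixed with a wide Gaussian density bounded by $\phi_i$, and the laws converge in total variation as the weight of the Gaussian tends to zero.

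The distribution function $\Theta_i$ of $a_i$ is then a homeomorphism of $\mathbb R$ onto $(0,1)$ with Lipschitz constant $\phi_i$. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\lambda$ denote the uniform probability measure on any power of $\mathbb T$. The vector $\theta$ with $\theta_i=\Theta_i(a_i)$ has law $\lambda$ on $\mathbb T^N$.

For $t\in(0,1)$ let $\Lambda_i(t)$ be the line through the origin of $\mathbb R^2$ with slope $\Theta_i^{-1}(t)$, and let $\Lambda_i(0)$ be the vertical line. As $t$ runs once around $\mathbb T$, the line $\Lambda_i(t)$ turns continuously counterclockwise and takes each position once. Define the closed double sectors

$$D_i(\theta_i)=\bigcup_{|t|\le p_i/2}\Lambda_i(\theta_i+t),\qquad D(\theta)=\{z\mid z_i\in D_i(\theta_i)\text{ for all }i\}.$$

If $d(a,S(\Gamma))<\varepsilon$, the Lipschitz property of the $\Theta_i$ shows that $D(\theta)$ meets $\Gamma$.

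For $J\subset\{1,\dots,N\}$ and $\beta\in\mathbb T^{J^c}$, let $z(J,\beta)$ be the unique minimizer of $h$ on the subspace

$$\{z\mid z_i\in\Lambda_i(\beta_i)\text{ for all }i\notin J\}.\tag{2.4}$$

It is the only point of this subspace at which $\nabla h$ is orthogonal to the subspace. Since it stays in the compact set $\{h\le h(0)\}$, this characterization shows that it depends continuously on $\beta$. For any $z$, put

$$\tau_i(z)=\langle\nabla_{z_i}h(z),(-w_i,\xi_i)\rangle,\qquad s_i(z)=\begin{cases}+1&\text{if }\tau_i(z)<0,\\-1&\text{if }\tau_i(z)\ge0.\end{cases}$$

Thus $\tau_i(z)$ is the derivative of $h$ under counterclockwise rotation of $z_i$.

Suppose that $D(\theta)$ meets $\Gamma$, and let $z$ minimize $h$ over $D(\theta)$, so that $h(z)\le c$. Set

$$J=\{i\mid z_i\ne0,\ \nabla_{z_i}h(z)=0\},\qquad\beta_i=\theta_i+s_i(z)p_i/2\quad(i\notin J).$$

We claim that

$$z=z(J,\beta).\tag{2.5}$$

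The partial gradients vanish for $i\in J$. It is therefore enough to show, for $i\notin J$, that $z_i\in\Lambda_i(\beta_i)$ and $\nabla_{z_i}h(z)\perp\Lambda_i(\beta_i)$.

If $z_i=0$, both statements hold, because the whole line $\Lambda_i(\beta_i)$ lies in $D_i(\theta_i)$ and passes through $z_i$. Otherwise $z_i$ and $\nabla_{z_i}h(z)$ are both nonzero. They are orthogonal, because $\mathbb Rz_i\subset D_i(\theta_i)$. Since they lie in a plane, it follows that $\tau_i(z)\ne0$. If $\tau_i(z)<0$, every small counterclockwise rotation of $z_i$ decreases $h$ and so must leave $D_i(\theta_i)$. Hence $\mathbb Rz_i=\Lambda_i(\theta_i+p_i/2)$. If $\tau_i(z)>0$, clockwise rotation gives $\mathbb Rz_i=\Lambda_i(\theta_i-p_i/2)$. This proves (2.5).

Now, for any $J$ and any $\nu\in\{-1,1\}^{J^c}$, let

$$B(J,\nu)=\{\beta\in\mathbb T^{J^c}\mid h(z(J,\beta))\le c,\ \ s_i(z(J,\beta))=\nu_i\text{ for all }i\notin J\}.$$

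Let $E(J,\nu)$ be the set of $\theta\in\mathbb T^N$ for which the vector $\beta=(\theta_i+\nu_ip_i/2)_{i\notin J}$ satisfies

$$\beta\in B(J,\nu)\quad\text{and}\quad0\ne z_i(J,\beta)\in D_i(\theta_i)\ \text{ for all }i\in J.$$

These are Borel sets. By (2.5), the sets $E(J,\nu)$ cover all $\theta$ for which $D(\theta)$ meets $\Gamma$.

The point $z(J,\beta)$ does not depend on the coordinates $\theta_i$ with $i\in J$. Moreover, a given nonzero planar point lies in $D_i(\theta_i)$ exactly when $\theta_i$ belongs to a certain arc of length $p_i$. Fubini's theorem and the translation invariance of $\lambda$ give

$$\lambda(E(J,\nu))\le\lambda(B(J,\nu))\prod_{i\in J}p_i.$$

For fixed $J$ the sets $B(J,\nu)$ are disjoint, since $\beta$ determines the signs. Summing over $\nu$ and then over $J$, we obtain

$$P\{d(a,S(\Gamma))<\varepsilon\}\le\sum_J\lambda\{\beta\mid h(z(J,\beta))\le c\}\prod_{i\in J}p_i.$$

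The term $J=\emptyset$ equals $P\{a\in S(\Gamma)\}$. The other terms add up to at most $\sum_{J\ne\emptyset}\prod_{i\in J}p_i=\omega(\varepsilon)$. □

**Proof of Theorem 2.1.** We may assume $S\ne\emptyset$. Since $\omega$ is continuous, it suffices to prove (2.1) and (2.2) with the distances strictly less than $\varepsilon$.

First let $\Gamma$ be compact. Using the Euclidean norm and distance, put $r=\max_{z\in\Gamma}|z|$ and

$$\Gamma_k=\{z\mid k\operatorname{dist}(z,\Gamma)^2+|z|^2\le r^2\}.$$

Lemma 2.2 applies to each $\Gamma_k$. These compact sets decrease to $\Gamma$, so the sets $S(\Gamma_k)$ decrease to $S(\Gamma)$. Passing to the limit gives (2.3) for $\Gamma$.

For general $\Gamma$, choose a sequence $a^j$ dense in $S$ and points $z^j\in\Gamma\cap L(a^j)$. Let

$$\Gamma^j=\operatorname{conv}\{z^1,\dots,z^j\},\qquad S_j=S(\Gamma^j),\qquad S_\infty=\bigcup_jS_j.$$

The closed sets $S_j$ increase, and $S_\infty$ is a dense subset of $S$. Applying (2.3) to $\Gamma^j$ and letting $j\to\infty$, we find

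$$P\{d(a,S)<\varepsilon\}\le P\{a\in S_\infty\}+\omega(\varepsilon).\tag{2.6}$$

Taking the $a_i$ Gaussian and letting $\varepsilon\to0$ shows that $(\operatorname{cl}S)\setminus S_\infty$ has Lebesgue measure zero. So $S$ is measurable, and (2.6) gives (2.1).

For (2.2), consider the convex sets

$$\Delta^j=\{(\eta,v)\mid\langle\eta,w\rangle>\langle v,\xi\rangle\text{ for all }(\xi,w)\in\Gamma^j\}.$$

We have $a\notin S_j$ exactly when the compact convex set $\{w-a\xi\mid(\xi,w)\in\Gamma^j\}$ misses the origin. By strict separation, this means that $(\eta,a\eta)\in\Delta^j$ for some $\eta$. Thus $\mathbb R^N\setminus S_j=S(\Delta^j)$. Since $S_j\subset S$, the estimate (2.1) for $\Delta^j$ yields

$$P\{a\in S_j,\ d(a,\mathbb R^N\setminus S)<\varepsilon\}\le\omega(\varepsilon).$$

Now let $j\to\infty$ and recall that $S\setminus S_\infty$ is a null set. □

**Corollary 2.3** (homogeneous version). *If $K\subset\mathbb R^N\times\mathbb R^N$ is a convex cone containing $0$, the conclusions of Theorem 2.1 hold for $S=\{a\mid K\cap L(a)\ne\{0\}\}$.*

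**Proof.** Because $L(a)$ is a subspace, it suffices to find a convex set $\Gamma$ with $\Gamma\subset K\setminus\{0\}\subset\Gamma\cup(-\Gamma)$. We use induction on the dimension of $K$, taking $\Gamma=\emptyset$ when $K=\{0\}$.

If $K$ is a nonzero subspace, choose any linear functional $f$ that does not vanish identically on $K$. If $K$ is not a subspace, then $0$ is not in its relative interior, and we can choose such an $f$ that is also nonnegative on $K$. The cone $K\cap\ker f$ has smaller dimension, so it has a set $\Gamma'$ of the required kind. Then $\Gamma=\Gamma'\cup\{z\in K\mid f(z)>0\}$ is convex and satisfies both inclusions. □

## 3 Rank-One Sections and the Main Estimate

In statements about regularity we translate the graph so that $(\bar x,\bar y)=(0,0)$. We use the Robinson-Ursescu theorem [18], [23]: a mapping between Banach spaces with closed convex graph is metrically regular at a point $(\bar x,\bar y)$ of its graph if and only if $\bar y$ is interior to its range.

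**Proposition 3.1** (reduction to a cone). *Let $\operatorname{gph}F$ be closed and convex, and let $U_{\rm reg}\ne\emptyset$. There is a convex cone $K\subset\mathbb R^N\times\mathbb R^N$ such that $a\in U_{\rm reg}$ if and only if $K\cap L(a)=\{0\}$.*

**Proof.** Write $\ell(x)=(\ell_1(x),\dots,\ell_N(x))$ and define the convex sets

$$M=\Big\{(\ell(x),s)\ \Big|\ \sum_is_iu_i\in F(x)\Big\},\qquad R(a)=\{s+a\xi\mid(\xi,s)\in M\}.$$

Then $t\in R(a)$ if and only if $\sum_it_iu_i\in\operatorname{rge}(F+G_a)$. We claim that

$$a\in U_{\rm reg}\iff0\in\operatorname{int}R(a).\tag{3.1}$$

The forward implication follows from the Robinson-Ursescu theorem. Conversely, if $0\in\operatorname{int}R(a)$, then $\operatorname{rge}(F+G_a)$ contains a neighborhood of $0$ in $V=\operatorname{span}\{u_1,\dots,u_N\}$. Fix $a^0\in U_{\rm reg}$. By (1.1), for small $y$ there is $x(y)$ with $2y\in(F+G_{a^0})(x(y))$ and $x(y)\to0$ as $y\to0$. The vector $v=(G_a-G_{a^0})(x(y))$ lies in $V$ and tends to $0$. Hence for small $y$ the convex set $\operatorname{rge}(F+G_a)$ contains both $2y+v$ and $-v$, and therefore contains $y$. The Robinson-Ursescu theorem now gives $a\in U_{\rm reg}$.

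By separation, $0\notin\operatorname{int}R(a)$ if and only if some $\eta\ne0$ satisfies $\langle\eta,s+a\xi\rangle\ge0$ on $M$. So we may take

$$K=\{(\eta,v)\mid\langle\eta,s\rangle+\langle v,\xi\rangle\ge0\text{ for all }(\xi,s)\in M\}.\qquad\square$$

For strong metric regularity, connectedness takes the place of convexity. We first record a uniform version of Robinson's contraction argument [19].

**Lemma 3.2** (uniform localization). *The set $U_{\rm str}$ is open. For each compact $B\subset U_{\rm str}$ there are a constant $\kappa$ and open balls $O\subset X$ and $W\subset Y$, centered at the origins, with the following property. For every $(a,y)\in B\times W$, the inclusion $y\in(F+G_a)(x)$ has exactly one solution $\hat x(a,y)$ in $O$. The function $\hat x$ is continuous, is Lipschitz in $y$ with constant $\kappa$, and satisfies $\hat x(a,0)=0$.*

**Proof.** Let $a^0\in U_{\rm str}$, and let $x_0:W_0\to O_0$ be the single-valued localization of $(F+G_{a^0})^{-1}$, with Lipschitz constant $\kappa_0>0$. Choose $r>0$ so that $O_0$ and $W_0$ contain the closed balls about the origins of radii $r$ and $r/\kappa_0$, respectively. If $\kappa_0\|G_a-G_{a^0}\|\le1/2$ and $\|y\|\le r/(2\kappa_0)$, then

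$$x\mapsto x_0\big(y-(G_a-G_{a^0})(x)\big)$$

maps the closed ball of radius $r$ into itself with Lipschitz constant $1/2$. Its fixed points are exactly the solutions of $y\in(F+G_a)(x)$ in that ball. The unique fixed point is continuous in $(a,y)$, is Lipschitz in $y$ with constant $2\kappa_0$, and vanishes when $y=0$. In particular $U_{\rm str}$ is open.

Cover $B$ by finitely many open parameter neighborhoods of this kind, and let $\kappa$ be the largest of the constants $2\kappa_0$. Take $O$ inside all the corresponding balls in $X$. Then take $W$ so small that every local solution is defined on $W$ and has its values in $O$. By uniqueness, the local solutions agree on overlaps. □

The next result is our substitute for the fact that a determinant is affine along every line of rank one. Here $e_k$ is the $k$th coordinate vector of $\mathbb R^N$.

**Theorem 3.3** (rank-one sections). *Let $F$ be arbitrary, let $B$ be a nonempty compact connected subset of $\{a\mid a_k=0\}$, and let*

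$$T=\{t\in\mathbb R\mid B+te_k\subset U_{\rm str}\}.$$

*If $t_0\in T$, there is a nonempty compact interval $I(B)$ such that*

$$T=\{t\mid1+(t-t_0)q\ne0\text{ for all }q\in I(B)\}.\tag{3.2}$$

*Consequently $T$ is either an open interval, possibly empty or unbounded, or the complement of a compact interval.*

**Proof.** Abbreviate $u=u_k$ and $\ell=\ell_k$. Apply Lemma 3.2 to $B+t_0e_k$, and write $\hat x(b,y)$ for the solution corresponding to the parameter $b+t_0e_k$. For small $\delta>0$ the function

$$\psi(b,y,s)=\ell(\hat x(b,y+su))$$

is defined for $b\in B$, $\|y\|<\delta$ and $|s|<\delta$. Let $I_\delta$ be the closure of the set of quotients

$$q=\frac{\psi(b,y,s)-\psi(b,y,s')}{s-s'},\qquad b\in B,\quad\|y\|<\delta,\quad-\delta<s'<s<\delta.\tag{3.3}$$

The quotient is a bounded continuous function on a connected set, so $I_\delta$ is a nonempty compact interval. These intervals decrease as $\delta\to0$. Let $I(B)$ be their intersection. Fix $t$ and put $\tau=t-t_0$.

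Suppose first that $1+\tau q\ne0$ on $I(B)$. Then $|1+\tau q|\ge\gamma>0$ on some $I_\delta$. Fix $b\in B$. For $\|y\|<\delta$, the continuous function

$$g_y(s)=s+\tau\psi(b,y,s)$$

satisfies $|g_y(s)-g_y(s')|\ge\gamma|s-s'|$ on $(-\delta,\delta)$. It is therefore strictly monotone, and its range contains the open interval of radius $\gamma\delta$ about $g_y(0)$. Also $g_0(0)=0$, and $g_y(s)$ is Lipschitz in $y$, uniformly in $s$. Hence for small $y$ the function $g_y$ has a unique zero $s(y)$, which is Lipschitz in $y$ and has $s(0)=0$.

A point $x$ of the neighborhood $\{x\in O\mid|\tau\ell(x)|<\delta\}$ solves $y\in(F+G_{b+te_k})(x)$ if and only if

$$x=\hat x(b,y+su)\quad\text{with }s=-\tau\ell(x).$$

This is equivalent to $x=\hat x(b,y+s(y)u)$. The inverse of $F+G_{b+te_k}$ thus has a single-valued Lipschitz localization. Since $b$ was arbitrary, $t\in T$.

Suppose conversely that $t\in T$. Apply Lemma 3.2 to $B+te_k$, obtaining $O'$, $W'$ and $\kappa'$. For data as in (3.3), put $x=\hat x(b,y+su)$ and $x'=\hat x(b,y+s'u)$. These points solve the inclusion for the parameter $b+te_k$ with the right sides

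$$y+(s+\tau\ell(x))u\quad\text{and}\quad y+(s'+\tau\ell(x'))u,$$

which differ by $(s-s')(1+\tau q)u$. If $\delta$ is small enough, independently of $b$, the two points lie in $O'$ and the two right sides lie in $W'$. Therefore

$$|q|\,|s-s'|=|\ell(x-x')|\le\kappa'\|\ell\|\,\|u\|\,|1+\tau q|\,|s-s'|.$$

It follows that $|q|\le\kappa'\|\ell\|\,\|u\|\,|1+\tau q|$ on $I(B)$. This excludes $1+\tau q=0$ and proves (3.2).

Finally, the complement of $T$ is $\{t_0-1/q\mid q\in I(B),\ q\ne0\}$. If $0\notin I(B)$ this is a compact interval, and if $0\in I(B)$ it is the complement of an open interval. □

**Proof of Theorem 1.4.** For (a), the set

$$\Gamma=\Big\{\big((\ell_1(x),\dots,\ell_N(x)),w\big)\ \Big|\ \bar y-\sum_iw_iu_i\in F(x)\Big\}$$

is convex, also when the $\ell_i$ are affine, and $U_{\rm feas}=S(\Gamma)$. So (a) follows from Theorem 2.1. Part (b) is trivial if $U_{\rm reg}=\emptyset$, and otherwise follows from Proposition 3.1 and Corollary 2.3.

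For (c), define the open sets

$$U_k=\{a\mid a+([-\varepsilon,\varepsilon]^k\times\{0\}^{N-k})\subset U_{\rm str}\},\qquad k=0,\dots,N.$$

They decrease with $k$, and the event in (1.5) is $U_0\setminus U_N$. Fix all coordinates of $a$ except $a_k$. The set $T$ of values of $a_k$ for which $a\in U_{k-1}$ is of the kind in Theorem 3.3, with $B$ a box. Moreover, $a\in U_k$ exactly when $[a_k-\varepsilon,a_k+\varepsilon]\subset T$.

For either shape of $T$ allowed by that theorem, the points of $T$ within $\varepsilon$ of its complement form a set of length at most $2\varepsilon$. By independence, $P\{a\in U_{k-1}\setminus U_k\}\le2\phi_k\varepsilon$. Summing over $k$ gives (1.5). □

Part (b) also covers $F=f+F_0$, where $F_0$ has closed convex graph and $f:X\to Y$ is strictly differentiable at $\bar x$. Replacing $f$ by its linearization does not change $U_{\rm reg}$, because metric regularity of a mapping with locally closed graph is unaffected by adding a function of Lipschitz modulus zero [6, Theorem 3.3].

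Theorem 3.3 has a deterministic consequence as well, analogous to the edge theorem of robust control [2].

**Corollary 3.4** (edge test). *Let $F$ be arbitrary. If all the edges of a compact box $\prod_i[\alpha_i,\beta_i]$ lie in $U_{\rm str}$, then so does the box.*

**Proof.** Consider first a rectangle $B+[t_0,t_1]e_k$ with its sides in $U_{\rm str}$, where $B$ is a segment with an endpoint $b$. By (3.2), $1+(t_1-t_0)q$ has constant nonzero sign on $I(B)$. The construction (3.3) gives $I(\{b\})\subset I(B)$. On $I(\{b\})$ the expression $1+(t-t_0)q$ vanishes for no $t\in[t_0,t_1]$, so the sign in question is positive. Hence $1+(t-t_0)q>0$ for all $q\in I(B)$ and $t\in[t_0,t_1]$, and the rectangle lies in $U_{\rm str}$.

Every point of a face of dimension $j+1\ge2$ lies in such a rectangle whose sides are contained in faces of dimension $j$. Induction on $j$ finishes the proof. □

We now show that the hypotheses of rank one and of convexity are needed.

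**Example 3.5** (a parameter of rank two). *Let $X=Y=\mathbb R^2$ and $G_a(x)=ax$ for $a\in\mathbb R$. For every nonempty compact $E\subset[0,1]$, each of $U_{\rm feas}$, $U_{\rm reg}$ and $U_{\rm str}$ can equal $\mathbb R\setminus E$, with $\operatorname{gph}F$ closed and convex in the first two cases.*

**Detail.** Put $n(t)=(1,t)$ and

$$\operatorname{gph}F=\{(x,y)\mid\langle n(t),y+tx\rangle\ge0\text{ for all }t\in E\}.$$

If $a\in E$, the convex cone $\operatorname{rge}(F+G_a)$ lies in the half-plane $\langle n(a),\cdot\rangle\ge0$ and so misses $(-1,0)$.

Conversely, suppose this cone is not $\mathbb R^2$. Then some $\eta\ne0$ satisfies $\langle\eta,y+ax\rangle\ge0$ on $\operatorname{gph}F$. The vectors $(n(t),tn(t))$ with $t\in E$ form a compact set with first coordinate $1$, so they generate a closed convex cone. By the bipolar theorem,

$$(\eta,a\eta)=\sum_j\mu_j(n(t_j),t_jn(t_j))\quad\text{with }\mu_j>0,\ t_j\in E.$$

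Thus $\sum_j\mu_j(a-t_j)n(t_j)=0$. Taking the inner product with $(a,-1)$ gives $\sum_j\mu_j(a-t_j)^2=0$, so $a\in E$. This settles $U_{\rm reg}$ at the origin and $U_{\rm feas}$ for $\bar y=(-1,0)$.

For $U_{\rm str}$, identify $\mathbb R^2$ with $\mathbb C$. Put $F(0)=0$ and, for $0<|x|<1$,

$$F(x)=c(|x|)\,x,\qquad c(r)=\gamma\big(\sin^2(\ln\ln(1/r))\big),\qquad\gamma(t)=-t+\mathrm i\,d(t,E).$$

If $a\in E$, then $F+G_a$ vanishes on arbitrarily small circles about $0$, so $a\notin U_{\rm str}$. If $a\notin E$, the locally Lipschitz function $g=c+a$ is bounded and bounded away from zero, and $|rg'(r)|=O(1/\ln(1/r))$ almost everywhere. Hence $r\mapsto r|g(r)|$ is increasing and bi-Lipschitz near $0$. With $r(\cdot)$ denoting its inverse, the local inverse of $F+G_a$ is the Lipschitz mapping $y\mapsto y/g(r(|y|))$, extended by $0$ at the origin. □

Let $a$ be uniform on $[0,1]$. For $E=\{0,1/m,\dots,1\}$, each of the three radii in Example 3.5 is almost surely positive and at most $1/(2m)$. For a nowhere dense $E$ of measure close to $1$, the radius for $U_{\rm inf}$ is zero with probability close to $1$. So no estimate that is uniform in $F$ and vanishes with $\varepsilon$ holds in rank two.

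**Example 3.6** (metric regularity without convexity). *Let $X=Y=\mathbb R$, $G_a(x)=ax$, and $F(x)=\{-tx\mid t\in E\}$, where $E$ is finite and nonempty. Then $U_{\rm reg}=\mathbb R\setminus E$ at the origin.*

**Detail.** If $a\notin E$, then (1.1) holds for $F+G_a$ with $\kappa=1/d(a,E)$. If $a\in E$, the graph of $F+G_a$ is a horizontal segment near each point $(x,0)$ with $x\ne0$. So (1.1) fails arbitrarily close to the origin. □

## 4 Application to Constraint Systems

In this section $\operatorname{gph}F$ is convex and the $\ell_i$ may be affine. Let $\rho(a)$ be the distance from $a$ to the set of parameters whose feasibility status is opposite to that of $a$. This is the structured form of Renegar's distance to ill-posedness [17]. It vanishes exactly on the boundary of $U_{\rm feas}$.

**Theorem 4.1** (distance to ill-posedness). *For a convex system with parameters satisfying (1.2) and (1.3),*

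$$P\{\rho(a)\le\varepsilon\}\le\min\{2\omega(\varepsilon),\,5\Phi\varepsilon\},\qquad \mathbb E\,\ln^+\frac1{\rho(a)}\le1+\ln^+(5\Phi).$$

**Proof.** Adding the two estimates in Theorem 1.4(a) gives the bound $2\omega(\varepsilon)$. By convexity of the exponential,

$$\min\{1,2(e^s-1)\}\le s/\ln(3/2)\le5s/2\quad\text{for all }s\ge0.$$

Taking $s=2\Phi\varepsilon$ gives the bound $5\Phi\varepsilon$. The expectation is at most $\int_0^\infty\min\{1,5\Phi e^{-t}\}\,dt$. □

**Example 4.2** (relative, zero-preserving noise). *Let $C\subset\mathbb R^n$ and $K\subset\mathbb R^m$ be any convex sets, and consider the system*

$$x\in C,\qquad Ax-b\in K.$$

*Let the nominal data $(\bar A,\bar b)$ have $N$ nonzero entries $\bar d_i$. Replace each by $d_i=\bar d_i(1+\sigma g_i)$, where $\sigma>0$ and the $g_i$ are independent standard Gaussian variables. With probability at least $1-\delta$, all data $d'$ with the same zeros and*

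$$|d_i'-d_i|\le\frac{\delta\sigma}{2N}\,|\bar d_i|\quad\text{for all }i$$

*have the same feasibility status as $d$.*

**Detail.** Take $F(x)=-K$ on $C$ and $F(x)=\emptyset$ elsewhere, with $\bar y=0$ and $a_i=1+\sigma g_i$. For an entry $\bar A_{jk}$ use $\ell_i(x)=\bar A_{jk}x_k$, and for an entry $\bar b_j$ use the constant $\ell_i=-\bar b_j$. In both cases $u_i$ is the $j$th coordinate vector. Then $5\Phi=5N/(\sigma\sqrt{2\pi})\le2N/\sigma$, and Theorem 4.1 applies. □

Thus about $\log_2(2N/(\delta\sigma))$ binary digits of each entry, counted from its nominal magnitude, determine the answer with probability at least $1-\delta$. This holds however badly the data are scaled. It includes linear, second-order and semidefinite systems. In the last case $\mathbb R^m$ is the space of symmetric matrices, so a symmetric pair of entries counts as one coefficient and still has rank one in the sense of (1.2).

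The first part of the next corollary resembles the Schwartz-Zippel lemma [21], but involves no algebraic degree.

**Corollary 4.3** (deterministic consequences). *For a convex system with parameters as in (1.2), the following statements hold.*

(a) *At most $2((q+1)^N-q^N)$ points of the grid $\{1,\dots,q\}^N$ have $\rho(a)=0$.*

(b) *Within distance $\delta>0$ of any parameter vector there is one with $\rho(a)>\delta/(3N)$.*

**Proof.** For (a), let $a$ be uniform on $[1/2,q+1/2]^N$. Since $\rho$ is the distance to the boundary of $U_{\rm feas}$, we have $\rho\le1/2$ on the unit cube centered at any grid point where $\rho=0$. The fraction of such grid points is therefore at most $2\omega(1/2)=2((1+1/q)^N-1)$.

For (b), use the uniform distribution on the cube of radius $\delta$ about the given vector. Then $\Phi=N/(2\delta)$, so $P\{\rho(a)\le\delta/(3N)\}\le5/6$. □

Optimal values can be treated in the same way. For a convex function $f_0:X\to\mathbb R$, let

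$$v(a)=\inf\{f_0(x)\mid\bar y\in(F+G_a)(x)\}\in[-\infty,\infty].$$

Let $v^-(a)$ and $v^+(a)$ be the infimum and supremum of $v$ over the open cube of radius $\varepsilon$ about $a$. Without a constraint qualification $v$ may be discontinuous. Its truncated oscillation is nevertheless of order $\varepsilon$ on average.

**Theorem 4.4** (oscillation of the optimal value). *For this convex problem, under (1.2) and (1.3),*

$$P\{v^-(a)<c<v^+(a)\}\le5\Phi\varepsilon\quad\text{for every }c\in\mathbb R.$$

*If $\chi$ denotes truncation to a finite interval $[c_0,c_1]$, then*

$$\mathbb E\big[\chi(v^+(a))-\chi(v^-(a))\big]\le5\Phi\varepsilon\,(c_1-c_0).$$

**Proof.** Because the cubes are open, $v^+$ is lower semicontinuous and $v^-$ is upper semicontinuous, so both are measurable. Restrict $F$ to the convex set $\{f_0<c\}$. The resulting system has convex graph and is feasible exactly when $v(a)<c$. If $v^-(a)<c<v^+(a)$, its distance to ill-posedness is at most $\varepsilon$. Theorem 4.1 gives the first estimate, and integration over $c\in[c_0,c_1]$ gives the second. □

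## 5 Application to Variational Inequalities

Now let $X=Y=\mathbb R^n$ with the Euclidean norm. When every entry of the perturbation is random, Theorem 1.1 converts our estimate of the radius into an estimate of the modulus.

**Theorem 5.1** (tail of the regularity modulus). *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be arbitrary, and let $(\bar x,\bar y)\in\operatorname{gph}F$. Let $A$ be an $n\times n$ matrix whose entries are independent and have densities bounded by $\phi$. For $t>0$, the probability that $F+A$ is strongly metrically regular at $\bar x$ for $\bar y+A\bar x$ and has*

$$\operatorname{reg}(F+A)(\bar x\,|\,\bar y+A\bar x)\ge t$$

*is at most $2n^2\phi/t$.*

**Proof.** Use the entries of $A$ as the parameters in (1.2). On the event in question, the graph of $F+A$ is locally closed at the reference point, because the inverse has a continuous single-valued localization. By Theorem 1.1, for every $r>1/t$ there is a matrix of norm less than $r$ whose addition destroys metric regularity, and hence strong metric regularity. Each entry of that matrix has absolute value less than $r$. So $\operatorname{rad}_{U_{\rm str}}(A)\le1/t$, and Theorem 1.4(c) applies with $\Phi=n^2\phi$. □

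We do not claim that the factor $n^2$ is optimal for this normwise statement. For linear $F$ and Gaussian noise it can be replaced by a multiple of $\sqrt n$; see [20].

Let $C\subset\mathbb R^n$ be closed and convex, with normal cone mapping $N_C$, and let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Suppose that $\bar x$ solves the variational inequality $f(x)+N_C(x)\ni\bar y$. The functions

$$f_a(x)=f(x)+G_a(x-\bar x)$$

keep this solution and have Jacobian $Df(\bar x)+G_a$ there.

**Corollary 5.2** (random Jacobians). *Assume (1.2) and (1.3).*

(a) *The probability that $f_a+N_C$ is strongly metrically regular at $\bar x$ for $\bar y$, while $f_{a'}+N_C$ is not for some $a'$ within distance $\varepsilon$ of $a$, is at most $2\Phi\varepsilon$.*

(b) *If $C$ is polyhedral, the same holds for metric regularity. If in addition the parameters are the $n^2$ entries of $G_a$, with densities bounded by $\phi$, then for every $t>0$*

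$$P\{t\le\operatorname{reg}(f_a+N_C)(\bar x\,|\,\bar y)<\infty\}\le2n^2\phi/t.$$

**Proof.** Apply Theorems 1.4(c) and 5.1 to $F=f+N_C$. For (b), use the fact that metric regularity and strong metric regularity coincide for continuously differentiable variational inequalities over polyhedral convex sets; see [7] and [6, Theorem 5.4]. □

For polyhedral $C$, the formula in [6, Theorem 5.6] expresses the reciprocal of the modulus as a minimum over cones formed from pairs of faces of the critical cone. At a fully degenerate solution of a complementarity problem there are $3^n$ such cones. Estimating them one at a time would lose an exponential factor, and Corollary 5.2 shows that this loss is unnecessary. Part (a) applies equally to nonpolyhedral sets, such as the cone of positive semidefinite matrices.

As an illustration, take a nonlinear program with $\mathcal C^2$ data and a Karush-Kuhn-Tucker point $\bar z$ with a given multiplier vector. For fixed vectors $v_i$, add to the objective the term

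$$\tfrac12\sum_ia_i\langle v_i,z-\bar z\rangle^2.$$

The optimality conditions form a polyhedral variational inequality, and each $a_i$ changes its Jacobian by a matrix of rank at most one. Under (1.3), the bound $2\Phi\varepsilon$ therefore holds without convexity of the program or strict complementarity. An entry of a constraint gradient, on the other hand, occurs twice in that Jacobian and has rank two, so it is not covered. By Example 3.5, an estimate for such entries would have to use more than their rank.
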